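# Limits of Pulse Shaping for the Saturating Receiver in Synaptic DMC: M Impulses Suffice for M Samples of the Deterministic Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In synaptic diffusive molecular communication (DMC), neurotransmitters (NTs) compete for finitely many receptors. The received signal is therefore a nonlinear functional, with memory, of the release waveform. Lotter, Schäfer, Zeitler, and Schober evaluated this signal for instantaneous releases. Since saturation penalizes high concentrations, a gradual release might be expected to do better. We determine the limits of such pulse shaping in their one-dimensional deterministic model, for all positive binding, unbinding, and degradation rates and any degree of saturation. First, for a fixed number of NTs, a faster release never lowers the peak of the signal and never increases its time integral. Hence, no waveform gives a higher peak than an impulse. Second, any $M$ samples produced by any waveform are reproduced exactly by at most $M$ impulses that use no more NTs. Under a limit on the release rate, the same holds for $M$ bursts at the maximal rate. Finally, we give examples in which $M-1$ impulses need arbitrarily many times more NTs. We also show that shaping the release of $N$ NTs can increase the time integral of the signal by a factor of order at least $N/\ln N$.

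## I. Introduction

Molecular communication (MC) conveys information by releasing and sensing molecules. Molecules must be synthesized or stored, so a basic design question is how to distribute a limited supply over time.

In a chemical synapse, NTs diffuse across the synaptic cleft, bind reversibly to postsynaptic receptors, and are degraded by enzymes. Lotter et al. [1] model this system by a diffusion equation with a saturation boundary condition. They find that saturation lowers the peak of the signal and speeds up clearance. Their model admits any release function, such as the gradual releases discussed in [2], but their numerical results concern instantaneous release. This raises the question of how far other waveforms could improve those results.

For linear channels, the answer is classical. By superposition, an impulse maximizes the peak; see [3] for a comparison of pulse shapes in MC. Also, $M$ linear constraints can be met at minimal cost by at most $M$ impulses [4]. Neither argument applies to the saturating receiver, where the effect of each NT depends on the release times of the others.

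Fewer results are available for nonlinear MC channels. The closest is due to Abin, Gohari, and Nasiri-Kenari [5], who show that two impulses per waveform are optimal in a channel where two species react in the bulk. Their theorem, however, concerns the first-order expansion of that channel in the reaction rate. Kural and Kuscu [6] optimize the number of released molecules for saturating receptors. Their analysis takes impulsive release as given, and assumes receptors that are at equilibrium and do not perturb the concentration.

In this paper, we treat the one-dimensional deterministic model of [1], with positive rate constants and without further approximation. Theorem 1 shows that the impulse has both the highest peak and the smallest signal area among releases of equal size. Theorem 2 shows that the linear bound of $M$ impulses for $M$ samples holds unchanged under saturation and inter-symbol interference (ISI). To our knowledge, neither statement was known for this model.

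Both proofs rest on one observation. In suitable time-integrated variables, the synapse is a cooperative chain driven by the *cumulative* release, and such a chain cannot create sign changes. The tools have established origins. Time integration is a familiar device for irreversible reactions with an immobile partner, see, e.g., [7]. Counting sign changes goes back to Sturm, and our planar argument follows the approach of Matano [8]. Related results exist for tridiagonal systems [9] and for linear filters followed by static nonlinearities [10]. Theorem 1 is a nonlinear counterpart of the preservation of the dispersive order under log-concave convolution [11], [12].

Section II states the model, and Section III introduces the cumulative variables. Section IV presents the two theorems, Section V gives the examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. Biological Background and System Model

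### A. Biological Background and Assumptions

NTs leave a vesicle through a fusion pore over a finite time [2], and a synthetic transmitter could control this time course. We therefore allow any waveform, and otherwise retain the setting of [1].

- **A1)** The NTs and the homogenized receptors are laterally uniform, so the cleft is an interval $[0,a]$. NTs are released at $x=0$ and bind at $x=a$.
- **A2)** There are $C$ identical two-state receptors with mass-action kinetics. Solute NTs are degraded by a first-order reaction.
- **A3)** The diffusion coefficient $D$, association coefficient $\kappa_a$, dissociation rate $\kappa_d$, and degradation rate $\gamma$ are positive constants.
- **A4)** The signal is the deterministic (mean-field) number of bound receptors. Numbers of NTs are real-valued.

In [1], $C$ and $\gamma$ are written $C^*$ and $\kappa_eC_E$. All results below assume A1–A4.

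### B. System Model

*1) Transmit Signal:* A *release* is a finite nonnegative measure $dS$ on $[0,\infty)$. We write $S(t)$ for the number of NTs released in $[0,t]$, set $S(t)=0$ for $t<0$, and call $N=S(\infty)$ the *size* of the release. An *impulse* is a point mass.

*2) Channel and Received Signal:* The cleft and the receptors are initially empty. The concentration $c(x,t)$ and the number $i(t)$ of bound receptors satisfy

$$
\begin{aligned}
&\partial_tc=D\partial_{xx}c-\gamma c,\qquad 0<x<a,\\
&-D\partial_xc(0,t)=S'(t),\qquad -D\partial_xc(a,t)=i'(t),\\
&i'=\kappa_a(1-i/C)\,c(a,t)-\kappa_d\,i .
\end{aligned}\tag{1}
$$

For $t>0$, let

$$
G_x(t)=\frac{e^{-\gamma t}}{\sqrt{\pi Dt}}\sum_{n\in\mathbb Z}e^{-(x-2na)^2/(4Dt)},
$$

and let $G_x(t)=0$ otherwise. With $*$ denoting convolution in time, the first two lines of (1) mean

$$
c(x,\cdot)=G_x*dS-G_{a-x}*i'. \tag{2}
$$

The kernel $G_a$ is smooth and bounded, and $G_0$ is integrable. We use the constants

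$$
k=\frac{\kappa_a}{C},\qquad
\Gamma=\int_0^\infty G_a\,dt=\frac{1}{\sqrt{D\gamma}\,\sinh\big(a\sqrt{\gamma/D}\big)} .
$$

## III. Cumulative Signal Model

### A. Sign Patterns

We will repeatedly use the following linear system on a time interval $[0,T]$, with zero initial data:

$$
\begin{aligned}
&\partial_tv=D\partial_{xx}v-\gamma v,\\
&-D\partial_xv(0,t)=f,\qquad D\partial_xv(a,t)=p_1y-p_2v(a,t),\\
&y'=p_3v(a,t)-p_4y+g .
\end{aligned}\tag{3}
$$

Here $p_1,\dots,p_4$ are continuous nonnegative functions of $t$, and solutions are understood as in (2).

Let $\sigma_1,\dots,\sigma_n$ be alternating signs. A function $F$ *has the pattern* $(\sigma_1,\dots,\sigma_n)$ if there are times $t_1<\dots<t_n$ with $\sigma_jF(t_j)>0$ for all $j$.

**Lemma 1.** *Let $f$ and $g$ in (3) be continuous.*

*(a) If $f,g\ge0$, then $v,y\ge0$.*

*(b) If $g=0$, every pattern of $y$ is a pattern of $f$.*

*(c) If $f=0$, every pattern of $v(0,\cdot)$ is a pattern of $g$.*

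The proof is in Appendix A. Part (a) yields the basic properties of (1).

**Lemma 2.** *For every release, (1) has a unique global solution. It satisfies $c\ge0$ and $0\le i<C$, and $i$ is continuously differentiable. Moreover:*

*(a) If releases converge weakly as measures on $[0,T]$, their signals converge uniformly on $[0,T]$.*

*(b) If $dS_1\ge dS_2$ as measures, then $i_1\ge i_2$.*

*(c) There is a constant $\theta>0$, independent of the release, such that*

$$
i(t)\le\int_{[0,t]}e^{-\theta(t-s)}\,dS(s). \tag{4}
$$

The proof is in Appendix B.

### B. Cumulative Variables

Define

$$
\ell=-\ln\Big(1-\frac iC\Big),\qquad
u(x,t)=k\int_0^tc(x,s)\,ds,\qquad
z(t)=\kappa_d\int_0^t\frac{i}{C-i}\,ds .
$$

Dividing the last line of (1) by $C-i$ and integrating gives

$$
\ell=u(a,\cdot)-z,\qquad z'=\kappa_d(e^\ell-1). \tag{5}
$$

Integrating (2) gives

$$
u(x,\cdot)=k\,G_x*S-\kappa_a\,G_{a-x}*(1-e^{-\ell}). \tag{6}
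$$

These equations have two consequences.

*1) An Invariant:* By (4), $i(t)$ and $\ell(t)$ tend to zero. Letting $t\to\infty$ in (5) and (6), we obtain

$$
z(\infty)=k\Gamma N . \tag{7}
$$

Thus, the integral of the occupancy odds $i/(C-i)$ is linear in $N$ and independent of the waveform.

*2) Differences of Solutions:* For two releases, put $v=u_1-u_2$ and $y=z_1-z_2$. Then $\ell_1-\ell_2=v(a,\cdot)-y$, so $(v,y)$ solves (3) exactly, with

$$
f=k(S_1-S_2),\qquad g=0,\qquad p_1=p_2=p,\qquad p_3=p_4=q, \tag{8}
$$

where

$$
p=\kappa_a\int_0^1e^{-\xi\ell_1-(1-\xi)\ell_2}\,d\xi,\qquad
q=\kappa_d\int_0^1e^{\xi\ell_1+(1-\xi)\ell_2}\,d\xi .
$$

Saturation changes the size of $p$ and $q$, but both remain positive. Lemma 1 therefore applies at every degree of saturation.

## IV. Limits of Pulse Shaping

### A. Peak Value and Clearance

Let $S_1$ and $S_2$ have the same size. We say that $S_1$ is *at least as fast as* $S_2$ if there is no $\tau\in\mathbb R$ for which $S_1(\cdot-\tau)-S_2$ has the pattern $(+,-)$. This is the crossing form of the dispersive order [12]. Two cases follow directly from the definition:

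- An impulse is at least as fast as every release of the same size.
- The compressed release $S(\lambda t)$, $\lambda\ge1$, is at least as fast as $S(t)$.

**Theorem 1.** *Let $S_1$ and $S_2$ have the same size $N>0$, and let $S_1$ be at least as fast as $S_2$. Then, for all $t_1,t_2\ge0$,*

$$
z_1(t_1)=z_2(t_2)\quad\Longrightarrow\quad i_1(t_1)\ge i_2(t_2). \tag{9}
$$

*Consequently,*

$$
\max_t i_1(t)\ge\max_t i_2(t)
\qquad\text{and}\qquad
\int_0^\infty i_1\,dt\le\int_0^\infty i_2\,dt . \tag{10}
$$

The proof is in Appendix C.

**Remark 1.** The single-release peak values of the deterministic model in [1] cannot be raised by any waveform of the same size. Equivalently, every waveform needs at least as many NTs as an impulse to reach a prescribed occupancy.

**Remark 2.** Since every NT is eventually degraded, $\gamma\int_0^\infty\!\int_0^ac\,dx\,dt=N$. The mean time from the release of an NT to its degradation is therefore $1/\gamma+N^{-1}\int_0^\infty i\,dt$. By (10), the impulse also minimizes this clearance time.

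### B. Multiple Samples in the Presence of ISI

We now allow a limit $R\in(0,\infty]$ on the release rate. If $R=\infty$, every release is *admissible*, and a *burst* is an impulse. If $R<\infty$, a release is admissible if it has a density bounded by $R$, and a burst is an interval of release at rate exactly $R$.

**Theorem 2.** *Let $R\in(0,\infty]$ and $0<t_1<\dots<t_M$. Let $S^0$ be an admissible release with signal $i^0$. Then there is an admissible release $S^\star$, consisting of at most $M$ bursts, whose signal $i^\star$ and size satisfy*

$$
i^\star(t_m)=i^0(t_m)\quad(1\le m\le M),\qquad S^\star(\infty)\le S^0(t_M).
$$

The proof is in Appendix D.

**Remark 3.** The least number of NTs needed to produce an achievable sample vector is thus the value of an optimization over $2M$ real parameters. The burst times depend on the sample vector and need not lie on a symbol grid.

**Corollary 1.** *Suppose that the joint distribution of the receiver's observations depends on the release only through $i(t_1),\dots,i(t_M)$. Then every codebook of admissible releases can be replaced by one with at most $M$ bursts per codeword, the same error probability, and no more NTs in any codeword.*

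*Proof:* Apply Theorem 2 to each codeword. ∎

**Remark 4.** The hypothesis of Corollary 1 holds for models with conditionally independent binomial samples with parameters $C$ and $i(t_m)/C$. We do not assert it for the exact particle system, or for the hypergeometric model of [1], which also depends on $N$.

## V. Examples

### A. The Number of Impulses Cannot Be Reduced

**Proposition 1.** *For every $M\ge2$ and $B>0$, there are a release $S^0$ and $M$ sampling times such that no release with at most $M-1$ impulses and size at most $B\,S^0(\infty)$ has the same samples.*

*Proof:* Let an impulse of size $N>0$ at time $0$ attain its peak $i_{\max}$ at time $t_{\max}$. By (7), $i_{\max}>0$. Let $S^0$ consist of such impulses at $0,T_s,\dots,(M-1)T_s$, and put $t_m=(m-1)T_s+t_{\max}$. By Lemma 2(b), every sample is at least $i_{\max}$.

Now consider a release of size $N'$ with at most $M-1$ impulses. One of the $M$ disjoint intervals $(t_m-T_s,t_m]$ contains no impulse. By (4), the corresponding sample is at most $N'e^{-\theta T_s}$. Matching the samples therefore requires $N'\ge i_{\max}e^{\theta T_s}$, which exceeds $BMN$ for large $T_s$. ∎

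### B. Integrating Receivers Gain Without Bound

Saturation does favor gradual release if the receiver measures the area $A=\int_0^\infty i\,dt$.

**Proposition 2.** *Among releases of size $N\ge C$, with no rate limit, the area is minimized by an impulse, and*

$$
\min A\le\frac C\theta\Big(1+\ln\frac NC\Big),\qquad
\sup A=\frac{\kappa_a\Gamma}{\kappa_d}\,N .
$$

*Proof:* The impulse is a minimizer by Theorem 1. By Lemma 2, its signal is at most $\min(C,Ne^{-\theta t})$, and integration gives the first bound.

Next, $\kappa_dA=\int(C-i)\,dz$, so (7) gives

$$
\big(C-\max_t i\big)\,k\Gamma N\le\kappa_dA\le C\,k\Gamma N .
$$

If the $N$ NTs are released at a constant rate $r$, then $\max_t i\le r/\theta$ by (4). Let $r\to0$. ∎

For a fixed synapse, the ratio of the two extremes is thus of order at least $N/\ln N$ as $N\to\infty$.

For the default parameters of [1], $\kappa_a\Gamma/\kappa_d\approx89.5\ \mu\mathrm s$. With $N=1000$ and $C=203$, (7) gives $\int_0^\infty i/(C-i)\,dt\approx441\ \mu\mathrm s$ for every waveform.

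## VI. Conclusion

In the one-dimensional deterministic model of the saturating synapse, pulse shaping cannot improve on the peak or the mean clearance time of an instantaneous release. Any $M$ samples of the signal can be reproduced by $M$ suitably timed impulses at no extra cost, and this number is sharp. Gradual release does give an unbounded gain in the signal area.

Our proofs use the arrangement of the channel and the receptor state in a single chain. They do not cover laterally nonuniform release, receptors with more than two states, or the exact statistics of finitely many particles. Whether impulses remain optimal in those settings is left open.

## Appendix

We use three standard facts.

- **F1)** If $f$ is continuous, then $v(x,\cdot)=G_x*f$ is continuous on $[0,a]\times[0,T]$ and smooth for $0<x<a$. For $t>0$, $\partial_xv$ is bounded and continuous up to both ends, where $-D\partial_xv$ equals $f$ and $0$, respectively. Solutions of the heat equation are real analytic in $x$ in the interior of their domain [13].
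- **F2)** A Volterra system with locally integrable convolution kernels, continuous data, and locally Lipschitz nonlinearities has a unique continuous solution, which continues as long as it stays bounded. Linear systems are solvable on all of $[0,T]$. Solutions depend continuously, in the supremum norm, on the forcing term and the coefficients [14].
- **F3)** Two disjoint paths in a closed rectangle that join its left side to its right side have their endpoints in the same order on both sides. This follows from the Jordan curve theorem.

System (3) is a linear Volterra system for $(v(a,\cdot),y)$, in which $f$ enters only through $G_a*f$. Its solution therefore converges uniformly when $f$ converges in $L^1$, or weakly as a nonnegative measure.

### A. Proof of Lemma 1

Let $\psi(x)=\cosh(\beta(x-a/2))$. Choose $\beta>0$, and then $L$, so that

$$
D\psi'(a)/\psi(a)>\max p_1,\qquad L>D\beta^2+\max p_3 .
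$$

Define a continuous function $V$ on $[0,2a]\times[0,T]$ by

$$
V(x,t)=\frac{e^{-Lt}v(x,t)}{\psi(x)}\quad(0\le x\le a),\qquad
V(2a,t)=\frac{e^{-Lt}y(t)}{\psi(a)},
$$

and by affine interpolation in $x$ on $[a,2a]$.

We claim that every component of $\{V>0\}$ contains a point $(0,t)$ with $f(t)>0$ or a point $(2a,t)$ with $g(t)>0$. Let $(x_0,t_0)$ maximize $V$ over the closure of the component. Since $V(x_0,t_0)>0$, this point belongs to the component, is a local maximum relative to the rectangle, and has $t_0>0$. There are five cases.

1. If $0<x_0<a$, then $\partial_xV=0$, $\partial_{xx}V\le0$, and $\partial_tV\ge0$. The differential equation gives
$$0=\partial_tV-D\partial_{xx}V+(L+\gamma-D\beta^2)V>0,$$
a contradiction.
2. If $x_0=a$, maximality from the left gives $D\partial_xv\ge D(\psi'/\psi)v>p_1v$. Maximality from the right gives $y\le v$, so $D\partial_xv=p_1y-p_2v\le p_1v$. This is again a contradiction.
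3. If $a<x_0<2a$, the affine function $V(\cdot,t_0)$ is constant on $[a,2a]$. Then $(a,t_0)$ is also a maximizer, which case 2 excludes.
4. If $x_0=0$, then $\partial_xv\le(\psi'/\psi)v<0$, so $f(t_0)>0$.
5. If $x_0=2a$, then $y>0$, $v(a,t_0)\le y$, and $y'\ge Ly$. Hence $g(t_0)\ge(L-p_3)y>0$.

This proves the claim. By linearity, it also holds with all signs reversed, which gives (a).

For (b), suppose that $\sigma_jy(t_j)>0$ with alternating signs and $t_1<\dots<t_n$. The components are relatively open and hence path-connected. By the claim, a path in $\{\sigma_jV>0\}$ joins $(2a,t_j)$ to a point $(0,s_j)$ with $\sigma_jf(s_j)>0$. Consecutive paths are disjoint, so F3 gives $s_1<\dots<s_n$.

Part (c) follows by the same argument with the two sides exchanged. ∎

### B. Proof of Lemma 2

By weak approximation, Lemma 1(a) remains valid when $f$ is a nonnegative measure.

Equation (2) at $x=a$ and the last line of (1) form a Volterra system, so F2 gives a unique local solution. While $i<C$, the pair $(c,i)$ solves (3) with $f=dS$, $g=0$, $p_1=p_4=\kappa_d$, and $p_2=p_3=\kappa_a(1-i/C)$. Hence $c,i\ge0$.

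Equations (5) and (6) now give

$$
0\le\ell\le k\Gamma N, \tag{11}
$$

so $i$ stays bounded away from $C$. Since $i'\ge-\kappa_dC$, (2) also gives

$$
c(a,t)\le N\max G_a+\kappa_dC\int_0^\infty G_0\,dt .
$$

The solution is therefore global.

(a) Weak convergence of $dS_n$ implies bounded masses and uniform convergence of $G_a*S_n$. Equations (5) and (6) form a Volterra equation for $\ell$ with forcing term $kG_a*S$. Apply (11) and F2.

(b) The pair $(c_1-c_2,\,i_1-i_2)$ solves (3) with $f=dS_1-dS_2\ge0$, $g=0$, and

$$
p_1=p_4=\kappa_d+kc_2(a,\cdot),\qquad p_2=p_3=\kappa_a(1-i_1/C).
$$

Apply Lemma 1(a).

(c) Let $\varphi(x)=\cosh\big(x\sqrt{\gamma/(2D)}\big)$ and $\nu=D\varphi'(a)/\kappa_a$, and define

$$
\Lambda=\int_0^ac\,\varphi\,dx+(\varphi(a)+\nu)\,i .
$$

Testing (1) against $\varphi$ gives

$$
d\Lambda=dS+\Big[\nu i'-\nu\kappa_ac(a,t)-\frac\gamma2\int_0^ac\,\varphi\,dx\Big]dt .
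$$

Since $i'\le\kappa_ac(a,t)-\kappa_di$, we have $d\Lambda\le dS-\theta\Lambda\,dt$ with

$$
\theta=\min\Big\{\frac\gamma2,\ \frac{\nu\kappa_d}{\varphi(a)+\nu}\Big\}.
$$

Integrating and using $i\le\Lambda$ yields (4). ∎

### C. Proof of Theorem 1

The model is time-invariant, and the hypothesis is unaffected by delays. By delaying one release, we may assume $t_1=t_2=t^*$. Fix $T>t^*$.

Suppose that $i_1(t^*)<i_2(t^*)$. Then $t^*>0$, and $y=z_1-z_2$ satisfies $y(t^*)=0$ and $y'(t^*)<0$. Thus $y$ has the pattern $(+,-)$.

By (8), $y$ is the output of (3) for $f=k(S_1-S_2)$ and $g=0$. By hypothesis, $f$ does not have the pattern $(+,-)$. Hence there is $t_0\in[0,T]$ with $f\le0$ before $t_0$ and $f\ge0$ after $t_0$.

Keeping the coefficients fixed, approximate $f$ in $L^1$ by continuous functions $f_n$ with the same property. Their outputs converge uniformly to $y$, so they eventually have the pattern $(+,-)$. This contradicts Lemma 1(b) and proves (9).

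By (7), both $z_j$ are continuous and nondecreasing from $0$ to the same limit $z_\infty=k\Gamma N$. At a peak time $t_2$ of $i_2$, we have $z_2'(t_2)>0$, so $0<z_2(t_2)<z_\infty$. Some $t_1$ therefore satisfies $z_1(t_1)=z_2(t_2)$, and (9) gives the first inequality in (10).

For $0<\zeta<z_\infty$, let $\tau_j(\zeta)$ be the first time at which $z_j=\zeta$. Then

$$
\kappa_d\int_0^\infty i_j\,dt=\int_0^\infty(C-i_j)\,dz_j
=\int_0^{z_\infty}\big[C-i_j(\tau_j(\zeta))\big]\,d\zeta .
$$

The second inequality now follows from (9). ∎

### D. Proof of Theorem 2

We first show that a minimizer of a smoothed, penalized problem consists of at most $M$ bursts, and then remove the smoothing. Put $T=t_M$ and $N=S^0(T)$, and restrict all releases to $[0,T]$.

*1) The Penalized Problem:* Let $\varepsilon>0$ be smaller than $t_1$ and than every gap $t_{m+1}-t_m$. Define

$$
\chi_m(t)=\frac2\varepsilon\sin^2\frac{\pi(t_m-t)}{\varepsilon}
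\quad\text{on }[t_m-\varepsilon,t_m],
$$

and $\chi_m=0$ elsewhere. These windows are continuously differentiable probability densities with disjoint supports. Set

$$
Y_m[S]=\int_0^T\chi_m\,z'\,dt,\qquad
\Phi[S]=S(T)+\frac1\varepsilon\sum_{m=1}^M\big(Y_m[S]-Y_m[S^0]\big)^2 .
$$

The admissible releases of size at most $N$ form a weakly compact set, on which $\Phi$ is continuous by Lemma 2(a) and (11). Larger releases have $\Phi>N=\Phi[S^0]$. Hence $\Phi$ has a minimizer $S^\varepsilon$ among all admissible releases, and

$$
S^\varepsilon(T)\le N,\qquad
\big|Y_m[S^\varepsilon]-Y_m[S^0]\big|\le\sqrt{\varepsilon N}. \tag{12}
$$

*2) The Optimality Condition:* Evaluate $p=\kappa_ae^{-\ell}$ and $q=\kappa_de^\ell$ along the solution for $S^\varepsilon$. Define

$$
\mu_m=\frac2\varepsilon\big(Y_m[S^\varepsilon]-Y_m[S^0]\big),\qquad
g=\sum_{m=1}^M\mu_m\chi_m' .
$$

Let $S$ be admissible and put $\Delta=S-S^\varepsilon$. Then $S^\varepsilon+\xi\Delta$ is admissible for $0\le\xi\le1$. By (8), Lemma 2(a), and F2, the difference quotients of $(u,z)$ converge uniformly as $\xi\downarrow0$. Their limit $(v,y)$ solves (3) with $f=k\Delta$, $p_1=p_2=p$, $p_3=p_4=q$, and no source in the last line.

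Minimality of $S^\varepsilon$ and an integration by parts give

$$
\Delta(T)-\int_0^Tg\,y\,dt\ge0 . \tag{13}
$$

Let $(w,\eta)$ vanish at $t=T$ and solve the adjoint system

$$
\begin{aligned}
&-\partial_tw=D\partial_{xx}w-\gamma w,\\
&\partial_xw(0,t)=0,\qquad D\partial_xw(a,t)=q\eta-p\,w(a,t),\\
&-\eta'=p\,w(a,t)-q\eta+g .
\end{aligned}\tag{14}
$$

In reversed time, this is (3) with $f=0$, $p_1=p_4=q$, and $p_2=p_3=p$.

For a continuous input $f$ to the forward system, integration by parts in $x$ gives

$$
\frac{d}{dt}\Big[\int_0^avw\,dx+y\eta\Big]=f\,w(0,t)-g\,y .
$$

The bracket vanishes at $t=0$ and $t=T$, so $\int_0^T gy\,dt=\int_0^T f\,w(0,t)\,dt$. By approximation in $L^1$, this identity also holds for $f=k\Delta$. Define

$$
H(s)=k\int_s^Tw(0,t)\,dt .
$$

By Fubini's theorem, (13) becomes

$$
\int(1-H)\,dS\ \ge\ \int(1-H)\,dS^\varepsilon
\quad\text{for all admissible }S. \tag{15}
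$$

*3) The Level Set $\{H=1\}$ Contains No Interval:* Suppose that $H=1$ on an open interval $J$. Then $w(0,t)=0$ on $J$.

Extend $w$ evenly across $x=0$. For $t\in J$, its odd $x$-derivatives at $0$ vanish by symmetry, and its even ones vanish by the differential equation. By analyticity, $w=0$ on $[0,a]\times J$. Since $q>0$, (14) then gives $\eta=0$ and $g=0$ on $J$.

No $\chi_m$ is constant on an open subinterval of its support. Hence $J$ avoids the interior of every window with $\mu_m\ne0$, and $\sum_m\mu_m\chi_m=0$ on $J$.

Fix $s\in J$ and put $h(x)=\int_s^Tw(x,t)\,dt$. Integrating (14) in time gives

$$
Dh''=\gamma h,\qquad h'(0)=0,\qquad h(0)=1/k .
$$

Thus $h(x)=k^{-1}\cosh\big(x\sqrt{\gamma/D}\big)$, and $h'(a)>0$. However, (14) also gives

$$
Dh'(a)=\int_s^T(\eta'+g)\,dt=-\eta(s)-\sum_m\mu_m\chi_m(s)=0,
$$

a contradiction.

*4) Counting the Bursts:* The set $\{g>0\}$ consists of at most $M$ intervals, namely one half of each window with $\mu_m\neq0$. So $g$ does not have the pattern $(+,-,\dots,-,+)$ with $M+1$ plus signs. By Lemma 1(c), neither does $w(0,\cdot)=-H'/k$.

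In particular, $H'$ has finitely many sign changes, so $H$ is piecewise monotone. By Step 3, the set $\{H=1\}$ is finite. Hence $\{H\ge1\}$ is a finite union of closed intervals and points.

The function $H$ falls below $1$ after each of these components, including the last, because $H(T)=0$. It rises again before the next component. If there were $M+1$ components, $-H'$ would have the excluded pattern. There are therefore at most $M$.

If $R=\infty$, then (15) forces $H\le1$ and concentrates $dS^\varepsilon$ on $\{H=1\}$. This set has at most $M$ points.

If $R<\infty$, then (15) forces the rate to be $R$ almost everywhere on $\{H>1\}$ and $0$ almost everywhere on $\{H<1\}$. Up to a null set, the rate is therefore $R$ on $\{H\ge1\}$ and $0$ elsewhere.

In both cases, $S^\varepsilon$ consists of at most $M$ bursts.

*5) Removing the Smoothing:* The burst times and sizes lie in a compact set. Along some sequence $\varepsilon\to0$, the releases $S^\varepsilon$ thus converge weakly to an admissible release $S^\star$ with at most $M$ bursts and size at most $N$.

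By Lemma 2(a), their signals converge uniformly to $i^\star$, and by (11) they stay bounded away from $C$. The windows shrink to the points $t_m$, so (12) yields

$$
\frac{i^\star(t_m)}{C-i^\star(t_m)}=\frac{i^0(t_m)}{C-i^0(t_m)},\qquad 1\le m\le M .
$$

Hence $i^\star(t_m)=i^0(t_m)$ for every $m$. ∎

## References

[1] S. Lotter, M. Schäfer, J. Zeitler, and R. Schober, "Saturating receiver and receptor competition in synaptic DMC: Deterministic and statistical signal models," *IEEE Trans. NanoBiosci.*, 2021, arXiv:2103.05341.

[2] J. D. Clements, "Transmitter timecourse in the synaptic cleft: Its role in central synaptic function," *Trends Neurosci.*, vol. 19, 1996.

[3] N. Garralda, I. Llatser, A. Cabellos-Aparicio, E. Alarcón, and M. Pierobon, "Diffusion-based physical channel identification in molecular nanonetworks," *Nano Commun. Netw.*, vol. 2, 2011.

[4] L. W. Neustadt, "Optimization, a moment problem, and nonlinear programming," *J. SIAM Control, Ser. A*, vol. 2, 1964.

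[5] H. Abin, A. Gohari, and M. Nasiri-Kenari, "An analytical model for molecular communication over a non-linear reaction-diffusion medium," arXiv:2005.14296, 2020.

[6] E. Kural and M. Kuscu, "A closed-form molecule-release rule for diffusion-based molecular communications with ligand receptors," arXiv:2609.20023, 2026.

[7] D. Hilhorst, R. van der Hout, and L. A. Peletier, "The fast reaction limit for a reaction-diffusion system," *J. Math. Anal. Appl.*, vol. 199, 1996.

[8] H. Matano, "Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation," *J. Fac. Sci. Univ. Tokyo Sect. IA Math.*, vol. 29, 1982.

[9] M. Margaliot and E. D. Sontag, "Revisiting totally positive differential systems: A tutorial and new results," *Automatica*, vol. 101, 2019.

[10] C. Grussler and R. Sepulchre, "Variation diminishing linear time-invariant systems," arXiv:2006.10030, 2020.

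[11] T. Lewis and J. W. Thompson, "Dispersive distributions, and the connection between dispersivity and strong unimodality," *J. Appl. Probab.*, vol. 18, 1981.

[12] M. Shaked, "Dispersive ordering of distributions," *J. Appl. Probab.*, vol. 19, 1982.

[13] J. R. Cannon, *The One-Dimensional Heat Equation*. Addison-Wesley, 1984.

[14] G. Gripenberg, S.-O. Londen, and O. Staffans, *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.
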